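# Exact Error Rates for Conditional Generative Modeling on Multiple Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) bound the average total variation error of conditional maximum likelihood estimation on $K$ sources by $3\sqrt{\log(\mathcal N/\delta)/n}$, where $\mathcal N$ is the bracketing number of the whole model. This paper replaces that bound with a sharp one. From the source proportions and the entropies $H(A)$ of the model restricted to sets $A$ of sources, we define a concave program with value $\Gamma_n(H)$. We construct an estimator whose statistical error is at most $\Gamma_n(H)$, without brackets or realizability. As the entropy per source grows, this is the worst-case minimax error, including the leading constant. For submodular $H$ and well-sampled sources, we also find the worst-case error of maximum likelihood: it is asymptotically $\Gamma_n(H)+\sqrt{H([K])/(2n)}$. Maximum likelihood thus loses at least a factor of two, and on long-tailed mixtures it can lose a power of $n$. In one realizable example with Zipf proportions, joint maximum likelihood has error $n^{-1/6}$, while our estimator and even separate training achieve $n^{-1/3}$, up to logarithms.

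## 1 Introduction

Generative models are trained on mixtures of sources whose sizes differ greatly, often a few large corpora and a long tail of small ones. Wang et al. (2025) modeled such training as conditional density estimation with one condition per source. Their main result (Theorem 3.2 there) concerns maximum likelihood estimation (MLE) in a model that contains the truth. With probability $1-\delta$, the average total variation (TV) error is at most

$$3\sqrt{\frac{\log\mathcal N+\log(1/\delta)}{n}},\tag{1}$$

where $\mathcal N$ is the upper bracketing number at scale $1/n$. Sharing parameters lowers $\mathcal N$, so (1) is smaller for joint training than for separate training.

However, (1) ignores the source proportions, and a comparison of two upper bounds does not compare two errors. This leaves a basic question: *what is the smallest attainable error for given proportions and a given amount of sharing, and does MLE attain it?*

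Our first contribution, in Section 3.2, is the exact minimax error. Let $\pi_k$ be the proportion of source $k$, and let $H(A)$ bound the covering entropy of the model on the sources in $A$. When every source is well sampled, the answer is asymptotically

$$\max\Big\{\sum_{k}\sqrt{\frac{\pi_kb_k}{2n}}\ :\ b\ge0,\ \ \sum_{k\in A}b_k\le H(A)\text{ for all }A\Big\}.$$

The general formula $\Gamma_n(H)$ also covers sources with few or no samples. The upper bound is nonasymptotic and allows misspecification. The lower bound matches its leading constant. For well-sampled sources it also matches the confidence term $\sqrt{\log(1/\delta)/(2n)}$.

Our second contribution, in Section 3.3, is the sharp form of (1) for MLE itself. The new bound implies (1), and an example attains it. In the worst case, MLE pays the minimax error plus a term that depends on the entropy of the whole model. This extra term arises because overfitting on rare sources can push a shared parameter to a value that harms frequent ones.

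Technically, the Lagrange multipliers of the program assign weights to sets of sources. Our estimator keeps one vector of exponential weights for each set, and a saddle point produces one forecast that serves all of them. No union bound over sets of sources is needed, which preserves the constant.

Finally, Section 4 applies the theory. The multi-source to single-source ratio of Wang et al. becomes an exact ratio of worst-case minimax errors for balanced sources. For unbalanced sources, joint MLE can be polynomially worse than separate MLE. For their Gaussian, autoregressive and energy-based models, our estimator replaces $K$ by $(\sum_k\sqrt{\pi_k})^2$.

## 2 Problem formulation

**Elementary notations.** We write $[K]=\{1,\dots,K\}$, and $A$ always ranges over nonempty subsets of $[K]$. Densities are taken with respect to a fixed $\sigma$-finite measure, and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. We put $\xi=\log(1/\delta)$ for a failure probability $\delta\in(0,1)$. The notation $\tilde O$ hides logarithmic factors.

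The Kullback–Leibler divergence between Bernoulli laws is $\mathrm{kl}(u\|a)$. By data processing, any laws $P,P'$ and event $E$ satisfy

$$P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P\|P')+\log 2.\tag{2}$$

### 2.1 Data from multiple sources

The dataset $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. The label $y_i$ equals $k\in[K]$ with probability $\pi_k>0$, and then $x_i$ has density $p_k^*$. As in Wang et al. (2025), $\pi$ is known. Let $n_k$ be the number of samples from source $k$, and let $m_k=n\pi_k$ be its mean.

### 2.2 Conditional generative modeling

A conditional distribution space $\mathcal P$ is a set of tuples $p=(p_1,\dots,p_K)$ of densities. Its restriction to $A$ is $\mathcal P_A=\{(p_k)_{k\in A}:p\in\mathcal P\}$. An MLE is a measurable maximizer $\hat p\in\mathcal P$ of $\prod_ip_{y_i}(x_i)$. General estimators may be randomized and may take values outside $\mathcal P$.

**Multi-source and single-source training.** Consider a family $p_{\phi,\psi}(\cdot|k)$ with $\phi\in\Phi$, $\psi\in\Psi$ and $k\in[K]$. The space $\mathcal P^{\rm multi}$ consists of the tuples $(p_{\phi_k,\psi}(\cdot|k))_k$ with a common $\psi$. In $\mathcal P^{\rm single}$, each source has its own $\psi_k$.

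**Evaluation.** The average TV error and the approximation error are

$$\mathcal R(p)=\sum_k\pi_k\mathrm{TV}(p_k,p_k^*),\qquad \mathrm{opt}=\inf_{p\in\mathcal P}\mathcal R(p).$$

## 3 Exact error of multi-source training

### 3.1 Complexity of the conditional distribution space

The covering number $N(\epsilon;A)$ is the least number of tuples of densities $(q_k)_{k\in A}$ such that every $p\in\mathcal P$ has $\max_{k\in A}\mathrm{TV}(p_k,q_k)\le\epsilon$ for one of them.

The upper bracketing number $N_{[]}(\epsilon;A)$ uses instead tuples of nonnegative functions $(u_k)_{k\in A}$ with $\int u_k\le1+\epsilon$, and requires $p_k\le u_k$ everywhere for all $k\in A$. Thus $\mathcal N=N_{[]}(1/n;[K])$ in (1). Two densities $p,p'$ below the same $u_k$ have $\mathrm{TV}(p,p')=\int\max(p,p')-1\le\epsilon$. Hence

$$N(\epsilon;A)\le N_{[]}(\epsilon;A)\le N_{[]}(\epsilon;[K]).$$

We convert entropy into TV error with the function of Vajda (1970),

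$$V(t)=\min_{0\le a\le1-t}\mathrm{kl}(a+t\|a),\qquad 0\le t<1.$$

It is convex, as a partial minimum of a jointly convex function. Pinsker's inequality gives $V(t)\ge2t^2$. Taking $a=1/2$ then gives $V(t)\sim2t^2$ as $t\to0$, and $V(t)\le4t^2$ for $t\le1/2$. By (2), $V(t)\to\infty$ as $t\to1$. So $V^{-1}:[0,\infty)\to[0,1)$ is increasing and concave.

**Definition 3.1** (Rate of an entropy profile). A *profile* is any function $A\mapsto H(A)\in(0,\infty)$. A vector $b\in[0,\infty)^K$ is *feasible* if $\sum_{k\in A}b_k\le H(A)$ for all $A$. Define

$$\Gamma_n(H)=\max_{b\text{ feasible}}\sum_k\pi_kV^{-1}\Big(\frac{b_k}{m_k}\Big),\qquad \bar\Gamma_n(H)=\max_{b\text{ feasible}}\sum_k\pi_k\min\Big\{1,\sqrt{\frac{b_k}{2m_k}}\Big\}.$$

The bounds on $V$ and the Cauchy–Schwarz inequality give

$$\Gamma_n(H)\le\bar\Gamma_n(H)\le\min\Big\{2\Gamma_n(H),\ \sqrt{\frac{H([K])}{2n}}\Big\}.\tag{3}$$

Asymptotic statements refer to sequences of instances $(n,K,\pi,H)$ in which all four entries may vary.

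- A sequence is *rich* if $h:=\min_AH(A)/|A|\to\infty$.
- It is *regular* if it is rich and $\max_kH(\{k\})/m_k\to0$.

Along a regular sequence, $\Gamma_n(H)\sim\bar\Gamma_n(H)$.

### 3.2 Guarantee for a minimax estimator

**Theorem 3.2** (Average TV error bound, proof in Appendix A.1). *Let $\epsilon>0$, and let $H$ be a profile with $H(A)\ge\log N(\epsilon;A)$ for all $A$. There is an estimator $\tilde p$ such that the following hold for every $p^*$ and $\delta$, with*

$$G=\Gamma_n(H)+2\,\mathrm{opt}+3\epsilon.$$

1. *$\mathbb E\,\mathcal R(\tilde p)\le G$.*
2. *With probability at least $1-\delta$, $\ \mathcal R(\tilde p)\le G+\sqrt{2\xi/n}$.*
3. *If $s=\sqrt{8\xi/n}<1$, then with probability at least $1-\delta$,*
$$\mathcal R(\tilde p)\le\frac{1+s}{1-s}\Big(G+\sqrt{\frac{\xi}{2n}}\Big).$$

For a finite space that contains $p^*$, we can make $G$ arbitrarily close to $\Gamma_n(H)$. The next theorem shows that neither this term nor the confidence term can be reduced by a constant factor.

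**Theorem 3.3** (Matching lower bound, proof in Appendix A.2). *In each case below there are finite spaces with $\log|\mathcal P_A|\le H(A)$ for all $A$, such that every estimator $q$ satisfies the stated bound for some $p^*\in\mathcal P$.*

1. *Along any rich sequence, $\mathcal R(q)\ge(1-o(1))\Gamma_n(H)$ with probability $1-o(1)$.*
2. *Along any regular sequence with $\delta\le1/2$ and $\xi=o(n)$, eventually with probability greater than $\delta$,*
$$\mathcal R(q)\ge(1-o(1))\Big(\Gamma_n(H)+\sqrt{\frac{\xi}{2n}}\Big).$$

Part 1 places no condition on the sample sizes of the sources. For a constant profile, $\Gamma_n(H)=V^{-1}(H([K])/n)$. So a guarantee that uses only the total entropy cannot improve on this value, whichever estimator it concerns.

The learner also need not know which pattern of sharing is correct.

**Proposition 3.4** (Unknown sharing pattern, proof in Appendix A.3). *Given $J$ spaces with profiles at a common scale $\epsilon$, let $G_1,\dots,G_J$ be their values of $G$. A single estimator satisfies parts 1 and 2 of Theorem 3.2 with $G$ replaced by $\min_rG_r+\sqrt{2\log J/n}$.*

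Applied to $\mathcal P^{\rm multi}$ and $\mathcal P^{\rm single}$, this gives the better of the two guarantees at an extra cost of $\sqrt{2\log2/n}$.

### 3.3 Guarantee for conditional MLE

**Theorem 3.5** (Average TV error bound for conditional MLE, proof in Appendix B.1). *Suppose $p^*\in\mathcal P$. Let $\epsilon\ge0$, and let $H$ be a profile with*

$$H(A)\ge\log N_{[]}(\epsilon;A)+2n\epsilon+\xi\quad\text{for all }A.$$

*With probability at least $1-\delta$,*

$$\mathcal R(\hat p)\le\bar\Gamma_n(H)+\sqrt{\frac{H([K])}{2n}}.\tag{4}$$

*If $\xi$ is dropped from the condition on $H$, the right side bounds $\mathbb E\,\mathcal R(\hat p)$.*

Take $\epsilon=1/n$ and a constant profile. By (3), the bound is at most $\sqrt{2(\log\mathcal N+2+\xi)/n}$. This is smaller than (1) for every $\delta\le1/2$, so Theorem 3.5 implies the theorem of Wang et al.

We call $H$ *submodular* if $H(A\cup A')+H(A\cap A')\le H(A)+H(A')$, where $H(\emptyset)=0$. All profiles in Section 4 are submodular.

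**Theorem 3.6** (Matching lower bound for MLE, proof in Appendix B.2). *Along any regular sequence with submodular $H$, there are finite spaces with $\log|\mathcal P_A|\le H(A)$ for all $A$, and $p^*\in\mathcal P$, such that with probability $1-o(1)$ every MLE satisfies*

$$\mathcal R(\hat p)\ge(1-o(1))\Big(\bar\Gamma_n(H)+\sqrt{\frac{H([K])}{2n}}\Big).$$

Along such sequences, the worst-case expected error over finite realizable spaces is therefore asymptotic to $\Gamma_n(H)$ for the best estimator, and to $\Gamma_n(H)+\sqrt{H([K])/(2n)}$ for MLE. By (3), the second quantity is at least twice the first.

## 4 Instantiations

### 4.1 Shared and source-specific parameters

Suppose $\log|\Psi|\le h_0$ and $\log|\Phi|\le h_1$, with $h_0,h_1>0$. The two spaces of Section 2.2 admit the profiles

$$H^{\rm multi}(A)=h_0+h_1|A|,\qquad H^{\rm single}(A)=(h_0+h_1)|A|.$$

Define the effective number of sources by $K_{\rm eff}=(\sum_k\sqrt{\pi_k})^2\in[1,K]$.

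**Proposition 4.1** (Exact benefit of sharing, proof in Appendix C.1). *Let $\vartheta$ solve $\sum_k(\vartheta\pi_k-h_1)_+=h_0$. Then*

$$\Gamma_n(H^{\rm multi})=\sum_k\pi_kV^{-1}\Big(\frac{\max\{h_1/\pi_k,\vartheta\}}n\Big)\le\sqrt{\frac{h_0}{2n}}+\sqrt{\frac{K_{\rm eff}h_1}{2n}},$$

$$\Gamma_n(H^{\rm single})=\sum_k\pi_kV^{-1}\Big(\frac{h_0+h_1}{n\pi_k}\Big).$$

*As $h_1\to\infty$, these are asymptotic to the suprema, over all such families, of the minimax expected errors on $\mathcal P^{\rm multi}$ and $\mathcal P^{\rm single}$ respectively.*

For uniform $\pi$ and $K(h_0+h_1)=o(n)$, the ratio of the two is asymptotic to

$$\sqrt{1-\tfrac{K-1}K\beta_{\rm sim}},\qquad\beta_{\rm sim}=\frac{h_0}{h_0+h_1}.$$

Wang et al. obtained this expression as a ratio of upper bounds. Here it is the exact ratio of worst-case minimax errors. For unbalanced sources, however, the ordering of their bounds can be the reverse of the ordering of the errors of the two MLEs.

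**Corollary 4.2** (Joint MLE can be much worse than separate MLE, proof in Appendix C.2). *Suppose $h_1\to\infty$ and $h_1=o(\min_km_k)$. There are families with $|\Psi|=2$ and $\log|\Phi|\le h_1$, and $p^*\in\mathcal P^{\rm multi}$, for which:*

- *multi-source MLE has error at least $(1-o(1))\sqrt{Kh_1/(2n)}$ with probability $1-o(1)$;*
- *single-source MLE has expected error at most $2\sqrt{K_{\rm eff}h_1/n}$;*
- *the estimator $\tilde p$ has expected error at most $(1+o(1))\sqrt{K_{\rm eff}h_1/(2n)}$.*

For example, take $\pi_k\propto k^{-3/2}$, $h_1=\log n$ and $K=\lfloor(n/\log^2n)^{2/3}\rfloor$. Then $K_{\rm eff}\asymp\sqrt K$. Up to logarithms, the first error is $n^{-1/6}$ and the other two are at most $n^{-1/3}$.

### 4.2 Gaussian, autoregressive and energy-based models

We recall the three models of Wang et al. Each network below is a ReLU multilayer perceptron of depth $L$ and width at most $W$, including its input and output layers. It has at most $S$ nonzero parameters, all in $[-B,B]$.

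- **Gaussian.** Source $k$ is normal with identity covariance and mean $(\phi_k,\psi)\in[-B,B]^{d_1}\times[-B,B]^{d-d_1}$.
- **Autoregressive model (ARM).** The data lie in $[M]^D$. The label and the first $D-1$ tokens are embedded in $[0,1]^{d_e}$. Each embedding is reduced to a scalar by the sigmoid of a position-specific affine map with coefficients in $[-B,B]$. A network maps the masked vector of scalars to next-token logits. Only the label embedding is source-specific.
- **Energy-based model (EBM).** The density on $[0,1]^D$ is proportional to $\exp(-f_\psi(x,\phi_k))$, where $f_\psi$ is a network and $\phi_k\in[0,1]^{d_e}$.

**Theorem 4.3** (Average TV error bounds for the three models, proof in Appendix C.3). *For each model and every $p^*$, with probability at least $1-\delta$,*

$$\mathcal R(\tilde p)\le2\,\mathrm{opt}+\tilde O\big(\sqrt{\mathsf C/n}\big)+\sqrt{2\xi/n},$$

*where $\mathsf C$ is given in the last column.*

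| Model | $\mathsf C$ for MLE in Wang et al., assuming $p^*\in\mathcal P$ | $\mathsf C$ for $\tilde p$ |
|---|---|---|
| Gaussian | $d-d_1+Kd_1$ | $d-d_1+K_{\rm eff}d_1$ |
| ARM | $L(S+D+(D+M)d_e+Kd_e)$ | $L(S+D+(D+M)d_e+K_{\rm eff})$ |
| EBM | $L(S+Kd_e)$ | $L(S+K_{\rm eff}d_e)$ |

For $\pi_k\propto k^{-\alpha}$ with $\alpha>2$, the new bounds do not grow with $K$.

## 5 Related works

**Distribution estimation guarantees for MLE.** Bracketing bounds go back to Wong and Shen (1995) and van de Geer (2000). Upper brackets appear in Zhang (2006) and Ge et al. (2024), and Wang et al. (2025) adapted them to multiple sources. Theorem 3.5 uses their exponential-moment argument, but gives each source its own exponent and combines the inequalities for different sets of sources. The failure in Corollary 4.2 is related to the incidental-parameter problem of Neyman and Scott (1948).

**Other density estimators.** Yatracos (1985) obtained TV rates from covers alone. The factor $2$ in front of $\mathrm{opt}$ is known. Bousquet et al. (2019) obtained it for finite classes, and Bousquet et al. (2021) did so with nearly optimal sample size. Kale et al. (2026) give a statistically optimal, near-linear-time method based on multiplicative weights. For a finite realizable class of size $N$, the expected bound $\sqrt{\log N/(2n)}$ follows from the progressive mixture of Yang and Barron (1999) and Pinsker's inequality. Bilodeau et al. (2023) derive conditional Kullback–Leibler rates from empirical entropy.

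These results are stated through the complexity of the whole class. To our knowledge, the rate $\Gamma_n(H)$, its exact optimality, and the exact worst-case error of MLE are new.

**Theory on multi-task learning.** Baxter (2000) and Maurer et al. (2016) separate shared from task-specific complexity in supervised learning. Hanneke and Kpotufe (2022) prove limits on adaptation for a single target task. Our loss is the average over the training mixture.

**Proof techniques.** Our estimator combines the averaging of Yang and Barron with specialist experts (Freund et al., 1997) and defensive forecasting (Vovk et al., 2005). Its bounded scores play the role of the clipped likelihood ratios of Huber (1965). Weighting subsets by a fractional cover is familiar from Shearer-type inequalities (Madiman and Tetali, 2010). The lower bounds use the information-spectrum converse of Verdú and Han (1994) and the change of measure behind sphere-packing bounds.

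## 6 Conclusion and discussion

The worst-case average TV error of multi-source learning is determined by the source proportions and the entropies of the model on subsets of sources. MLE pays an additional term set by the total entropy, and this term can dominate on long-tailed mixtures.

The results have three limits. The lower bounds are worst-case over spaces with a given profile bound, so they do not show that Theorem 4.3 is tight for those particular architectures. Exact constants are proved only as the entropy per source grows. Finally, $\tilde p$ enumerates covers and may leave the model, so it is a statistical benchmark rather than a practical training method.

## A Proofs for Section 3.2

### A.1 Proof of Theorem 3.2

Put $\kappa(\lambda)=\sup_{0\le t<1}\{t-\lambda V(t)\}\ge0$. We first construct the forecast used in one round.

**Lemma A.1** (One-step forecast). *Fix finitely many densities $p_j$ and $\gamma>0$. There is a finite measurable partition of the data space with the following property. For all weights $\omega_j>0$ and temperatures $\lambda_j>0$, there are a density $q$ and functions $z_j$, constant on cells, such that:*

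*(a) $\sum_j\omega_j(e^{z_j(x)/\lambda_j}-1)\le0$ for every $x$;*

*(b) each $z_j$ takes values in an interval of length $1$ inside $[-1,1]$;*

*(c) $\int z_jp_j\ge\mathrm{TV}(p_j,q)-\kappa(\lambda_j)-\gamma$ for every $j$.*

*Proof.* Let $\nu$ be the average of the $p_j$. The ratios $p_j/\nu$ are bounded, where $0/0=0$. Choose a finite partition on whose cells each ratio varies by at most $\gamma$. Merge all $\nu$-null cells into a cell of positive mass. Then $p_j'=\sum_Cp_j(C)\,\nu(\cdot|C)$, summed over cells, satisfies $\mathrm{TV}(p_j,p_j')\le\gamma$.

Let $q$ range over mixtures of the densities $\nu(\cdot|C)$. Let each $f_j$ range over $[0,1]$-valued functions that are constant on cells. Both domains are finite-dimensional, compact and convex. The function

$$F(q,f)=\sum_j\omega_j\Big[\frac1{\lambda_j}\int f_jp_j-\log\int e^{f_j/\lambda_j}q\Big]$$

is continuous, convex in $q$ and concave in $f$. It therefore has a saddle point $(q,f)$. Set

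$$z_j=f_j-\lambda_j\log\int e^{f_j/\lambda_j}q.$$

The subtracted constant lies in $[0,1]$, which gives (b). The derivative of $F(\cdot,f)$ at $q$ in the direction $\nu(\cdot|C)-q$ is nonnegative. This is (a) for $x\in C$.

For (c), let $E$ be the union of the cells with $p_j(C)>q(C)$, and let $a=q(E)$. Then

$$p_j(E)-a=\mathrm{TV}(p_j',q)\ge\mathrm{TV}(p_j,q)-\gamma.$$

Since $f_j$ maximizes the $j$th term of $F(q,\cdot)$, comparison with $\mathbf 1_E$ gives

$$\int z_jp_j\ge p_j(E)-\lambda_j\log(1-a+ae^{1/\lambda_j}).$$

By the Gibbs variational formula and the definition of $V$,

$$\lambda_j\log(1-a+ae^{1/\lambda_j})=\max_{0\le u\le1}\{u-\lambda_j\mathrm{kl}(u\|a)\}\le a+\kappa(\lambda_j).$$

The last three displays prove (c). ∎

**Multipliers.** In the variables $t_k=V^{-1}(b_k/m_k)$, the quantity $\Gamma_n(H)$ is the maximum of $\sum_k\pi_kt_k$ over $[0,1)^K$ subject to

$$\sum_{k\in A}\pi_kV(t_k)\le H(A)/n\quad\text{for all }A.$$

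This program is convex, and $t=0$ is strictly feasible. Strong duality gives multipliers $c_A\ge0$ such that, with $\lambda_k=\sum_{A\ni k}c_A$,

$$\Gamma_n(H)=C_H+\sum_k\pi_k\kappa(\lambda_k),\qquad C_H=\frac1n\sum_Ac_AH(A).\tag{5}$$

An optimal $t_k$ maximizes $t-\lambda_kV(t)$ on $[0,1)$, which forces $\lambda_k>0$. From now on we keep only the sets $A$ with $c_A>0$.

**The estimator.** For each $A$, fix a smallest $\epsilon$-cover $\{p^{A,j}\}_j$ of $\mathcal P_A$. Let $w_1^A$ be the uniform distribution on its indices. For $i=1,\dots,n$, do the following.

1. For each source $k$, apply Lemma A.1 to the densities $p_k^{A,j}$ with $A\ni k$. Use $\gamma=\epsilon/2$, weights $c_Aw_i^A(j)$ and the common temperature $\lambda_k$. Call the outputs $q_{i,k}$ and $z_{i,k}^{A,j}$.
2. Read $(x_i,y_i)$. Set $g_i^{A,j}=\exp\big(z_{i,y_i}^{A,j}(x_i)/\lambda_{y_i}\big)$ if $y_i\in A$, and $g_i^{A,j}=1$ otherwise.
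3. Set $\bar g_i^A=\sum_jw_i^A(j)g_i^{A,j}$ and $w_{i+1}^A(j)=w_i^A(j)g_i^{A,j}/\bar g_i^A$.

Output $\tilde p_k=\frac1n\sum_iq_{i,k}$. The procedure sees only labels and cell indices, so it is measurable.

**A pathwise inequality.** By $\log v\le v-1$ and Lemma A.1(a),

$$U_i:=\sum_Ac_A\log\bar g_i^A\le\sum_Ac_A(\bar g_i^A-1)\le0.$$

Choose $p^\circ\in\mathcal P$ with $\mathcal R(p^\circ)\le\mathrm{opt}+\epsilon/4$. For each $A$, let $j_A$ index a cover element within $\epsilon$ of $p^\circ$ on $A$. Put

$$Z_i=\sum_Ac_A\log g_i^{A,j_A}=\sum_{A\ni y_i}\frac{c_A}{\lambda_{y_i}}\,z_{i,y_i}^{A,j_A}(x_i).$$

We have $1\ge w_{n+1}^A(j_A)\ge e^{-H(A)}\prod_i(g_i^{A,j_A}/\bar g_i^A)$. Take logarithms, multiply by $c_A$ and sum over $A$ to get

$$\sum_iZ_i\le nC_H+\sum_iU_i\le nC_H.\tag{6}$$

**Conditional means.** Each $Z_i$ is a convex combination of scores. So $|Z_i|\le1$, and given the past and $y_i$, it lies in an interval of length $1$. Let $\mu_{i,k}$ be its mean given the past and $y_i=k$.

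Fix $A\ni k$, and write $p=p_k^{A,j_A}$ and $z=z_{i,k}^{A,j_A}$. Parts (b) and (c) of the lemma and the triangle inequality give

$$\int zp_k^*\ge\int zp-\mathrm{TV}(p,p_k^*)\ge\mathrm{TV}(q_{i,k},p_k^*)-2\,\mathrm{TV}(p,p_k^*)-\kappa(\lambda_k)-\gamma.$$

Therefore

$$\mu_{i,k}\ge\mathrm{TV}(q_{i,k},p_k^*)-\eta_k,\qquad\eta_k:=2\,\mathrm{TV}(p_k^\circ,p_k^*)+\tfrac52\epsilon+\kappa(\lambda_k).\tag{7}$$

Put $\eta=\sum_k\pi_k\eta_k$, $\mu_i=\sum_k\pi_k\mu_{i,k}$ and $\bar\mu=\frac1n\sum_i\mu_i$. Convexity of TV, (7) and (5) yield

$$\mathcal R(\tilde p)\le\bar\mu+\eta,\qquad C_H+\eta\le G.\tag{8}$$

**Bounding the average TV error.** Taking expectations in (6) gives $\mathbb E\bar\mu\le C_H$, which proves part 1. The Azuma–Hoeffding inequality for $Z_i\in[-1,1]$ gives $\bar\mu\le C_H+\sqrt{2\xi/n}$ with probability at least $1-\delta$. This proves part 2.

For part 3, note that $\mu_{i,k}\ge-\eta_k$ by (7). Hence $\mu_{i,k}^2\le|\mu_{i,k}|\le\mu_{i,k}+2\eta_k$. Apply Hoeffding's lemma given $y_i$, and then use $e^{-v}\le1-v+v^2$ for $|v|\le1$:

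$$\mathbb E[e^{-sZ_i}\mid\text{past}]\le e^{s^2/8}\sum_k\pi_ke^{-s\mu_{i,k}}\le\exp\Big(\frac{s^2}8-s(1-s)\mu_i+2s^2\eta\Big).$$

Apply Markov's inequality to the resulting supermartingale and use (6). With probability at least $1-\delta$,

$$(1-s)\bar\mu\le C_H+2s\eta+\frac s8+\frac\xi{ns}=C_H+2s\eta+\sqrt{\frac\xi{2n}}.$$

Together with (8), this proves part 3. ∎

### A.2 Proof of Theorem 3.3

Let $P_j^{a,t}$ be the law on $\{0,1\}^M$ with independent coordinates, where coordinate $j$ has mean $a+t$ and all others have mean $a$. Let $Q^a$ be the law with all means equal to $a$.

**Lemma A.2** (No distribution is close to many alternatives). *Let $0<a<1$ and $0\le t\le1-a$. For every law $q$ and every $w\in[0,\infty)^M$,*

$$\sum_jw_j\mathrm{TV}(q,P_j^{a,t})\ge t\Big(\|w\|_1-\frac{\|w\|_2}{2\sqrt{a(1-a)}}\Big).$$

*Proof.* By homogeneity, assume $\|w\|_1=1$. The ratio $r_j=P_j^{a,t}/Q^a$ equals $r^+=1+t/a$ when $x[j]=1$, and $r^-=1-t/(1-a)$ otherwise. With $\rho=q/Q^a$,

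$$\mathrm{TV}(q,P_j^{a,t})=\mathbb E_{Q^a}\big[(1-a)(r_j-\rho)_++a(\rho-r_j)_+\big].$$

Let $X=\sum_jw_jx[j]$. The $w$-weighted sum of the integrands is at least

$$(1-a)X(r^+-\rho)_++a(1-X)(\rho-r^-)_+\ge\frac{t}{a(1-a)}\min\{(1-a)X,\ a(1-X)\}.$$

Both entries of the minimum have mean $a(1-a)$, and their difference is $X-a$. So the minimum has mean

$$a(1-a)-\tfrac12\mathbb E|X-a|\ge a(1-a)-\tfrac12\sqrt{a(1-a)}\,\|w\|_2.\qquad∎$$

Fix $\zeta\in(0,1/2)$. All $o(1)$ terms below are for fixed $\zeta$, and are uniform over sources and estimators.

**Lemma A.3** (Error under a product prior). *Suppose $\min_kb_k\to\infty$ and $M\ge M_k\ge e^{b_k}/4$. Suppose also that $t_k\ge0$ and*

$$a_k,\ a_k+t_k\in[\zeta/2,1-\zeta/2],\qquad m_k\,\mathrm{kl}(a_k+t_k\|a_k)\le(1-\zeta)b_k.$$

*Draw independent uniform indices $J_k\in[M_k]$, and let source $k$ have law $P_{J_k}^{a_k,t_k}$. For any $t_k'\in(0,1-a_k]$ and any estimator $q$, with probability $1-o(1)$,*

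$$\sum_k\pi_k\mathrm{TV}\big(q_k,P_{J_k}^{a_k,t_k'}\big)\ge(1-\zeta)\sum_k\pi_kt_k'.\tag{9}$$

*Proof.* Include any randomness of the estimator in $\mathcal S$. Let $\ell_{k,j}$ be the log-likelihood ratio of $P_j^{a_k,t_k}$ to $Q^{a_k}$ on the samples from source $k$.

Given $J_k$, the variable $\ell_{k,J_k}$ is a sum of $n$ i.i.d. terms, and its mean is at most $(1-\zeta)b_k$. Each term vanishes unless $y_i=k$ and has absolute value at most $2t_k/\zeta$. By Pinsker's inequality, the variance is at most $4m_kt_k^2/\zeta^2\le2b_k/\zeta^2$. Chebyshev's inequality gives

$$\mathbb P\big(\ell_{k,J_k}>(1-\zeta/2)b_k\big)\le8/(\zeta^4b_k).$$

Let $\mathbb P_0$ be the law of $\mathcal S$ when source $k$ is replaced by $Q^{a_k}$. For any guess $\hat J(\mathcal S)$,

$$\mathbb P\big(\hat J=J_k,\ \ell_{k,J_k}\le(1-\zeta/2)b_k\big)\le\frac{e^{(1-\zeta/2)b_k}}{M_k}\sum_j\mathbb P_0(\hat J=j)\le4e^{-\zeta b_k/2}.$$

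Taking $\hat J$ to be a posterior mode shows that

$$\chi:=\max_k\mathbb E\max_j\mathbb P(J_k=j\mid\mathcal S)=o(1).$$

Let $F$ be the event that (9) fails, and set $w_{k,j}=\mathbb P(J_k=j,F\mid\mathcal S)$. Then $\mathbb E\|w_k\|_1=\mathbb P(F)$. Also $\|w_k\|_2^2\le\max_jw_{k,j}$, so $\mathbb E\|w_k\|_2\le\sqrt\chi$.

Multiply the left side of (9) by $\mathbf 1_F$ and take expectations. Apply Lemma A.2 given $\mathcal S$, using $2\sqrt{a_k(1-a_k)}\ge\sqrt\zeta$. After dividing by $\sum_k\pi_kt_k'$, we get

$$(1-\zeta)\mathbb P(F)\ge\mathbb P(F)-\sqrt{\chi/\zeta}.$$

Hence $\mathbb P(F)=o(1)$. ∎

We prove the theorem with $(1-\zeta)^3$ in place of the factor $1-o(1)$. Letting $\zeta\to0$ slowly then gives the statement.

**Allocating entropy.** Let $b^*$ attain $\Gamma_n(H)$, and set

$$b_k=(1-\zeta)b_k^*+\zeta h,\qquad M_k=\lceil e^{b_k}/4\rceil,\qquad M=\max_kM_k.\tag{10}$$

The vector $b$ is feasible, since $b^*$ and $(h,\dots,h)$ are. Moreover $\min_kb_k\to\infty$, so eventually $M_k+1\le e^{b_k}$ for all $k$. A product space with $M_k$ choices for source $k$ therefore satisfies $\log|\mathcal P_A|\le H(A)$. With $\tau_k=V^{-1}(b_k/m_k)$, concavity gives $\sum_k\pi_k\tau_k\ge(1-\zeta)\Gamma_n(H)$.

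**Part 1.** Let $a_k^\circ$ attain the minimum that defines $V(\tau_k)$. Take

$$a_k=(1-\zeta)a_k^\circ+\zeta/2,\qquad t_k=t_k'=(1-\zeta)\tau_k.$$

The pair $(a_k+t_k,a_k)$ is a mixture of $(a_k^\circ+\tau_k,a_k^\circ)$ and $(1/2,1/2)$. Joint convexity of $\mathrm{kl}$ thus verifies the conditions of Lemma A.3. On the space $\prod_k\{P_j^{a_k,t_k}:j\le M_k\}$ with the uniform prior, the error is at least $(1-\zeta)^3\Gamma_n(H)$ with probability $1-o(1)$. For some fixed $p^*$, the probability is at least as large.

**Part 2.** Regularity and (3) eventually give $\Gamma_n(H)\ge\frac12\sqrt{h/(2n)}$. On instances with $\xi\le1/\zeta$, the confidence term is therefore $o(\Gamma_n(H))$, and part 1 suffices.

On the remaining instances, take

$$a_k=\tfrac12,\qquad t_k=(1-\zeta)\sqrt{\frac{b_k}{2m_k}},\qquad t_k'=t_k+(1-\zeta)\sqrt{\frac\xi{2n}}.$$

These biases tend to zero uniformly, and $t_k\ge(1-\zeta)\tau_k$. Since $\mathrm{kl}(\frac12+u\|\frac12+v)\sim2(u-v)^2$ as $u,v\to0$, Lemma A.3 eventually applies.

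Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the indices and data when the data have biases $t_k$ and $t_k'$ respectively. The event $E$ in (9) has $\mathbb P(E)=1-o(1)$. Also

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_km_k\,\mathrm{kl}(\tfrac12+t_k\|\tfrac12+t_k')=(1+o(1))(1-\zeta)^2\xi.$$

By (2) and $\xi>1/\zeta$, eventually

$$\log\frac1{\mathbb P'(E)}\le(1+o(1))\big((1-\zeta)^2+\zeta\log2\big)\xi<\xi.$$

So on the space $\prod_k\{P_j^{1/2,t_k'}:j\le M_k\}$, the error is at least $(1-\zeta)^3\big(\Gamma_n(H)+\sqrt{\xi/(2n)}\big)$ with probability greater than $\delta$. Again this holds for some fixed $p^*$. ∎

### A.3 Proof of Proposition 3.4

Assume $J\ge2$. Give each space $r$ its own multipliers, covers and weights, and define $U_i^r$ as in Appendix A.1. Lemma A.1(b) implies $|U_i^r|\le1$.

Set $\alpha=\sqrt{2\log J/n}$, and let $v_i$ be the probability vector with $v_i(r)\propto\exp(\alpha\sum_{l<i}U_l^r)$. In step 1, apply Lemma A.1 to the cover elements of all spaces together. Use weights $v_i(r)c_A^rw_i^{r,A}(j)$ and temperatures $\lambda_k^r$.

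Part (a) now gives $\sum_rv_i(r)U_i^r\le0$. By Hoeffding's lemma, $\sum_rv_i(r)e^{\alpha U_i^r}\le e^{\alpha^2/2}$. Multiplying over $i$ shows that

$$\sum_r\exp\Big(\alpha\sum_iU_i^r\Big)\le Je^{n\alpha^2/2}.$$

Hence $\sum_iU_i^r\le\sqrt{2n\log J}$ for every $r$. Insert this into the first inequality of (6), for an $r$ that minimizes $G_r$. The rest of the proof of parts 1 and 2 is unchanged. ∎

## B Proofs for Section 3.3

### B.1 Proof of Theorem 3.5

**An inequality for brackets.** We use Corollary 6 of Gilardoni (2006): for densities $p,q$ and $0<s<1$,

$$1-\int p^sq^{1-s}\ge2s(1-s)\mathrm{TV}(p,q)^2.$$

Suppose $u\ge p$ and $\int u\le1+\epsilon$. The density $\bar u=u/\int u$ is at least $p/(1+\epsilon)$, so $\mathrm{TV}(\bar u,p)\le\epsilon$. Thus $\mathrm{TV}(\bar u,q)^2\ge\mathrm{TV}(p,q)^2-2\epsilon$. Also $\int u^sq^{1-s}\le\epsilon+\int\bar u^sq^{1-s}$. Since $4s(1-s)\le1$, we obtain

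$$1-\int_{q>0}u^sq^{1-s}\ge2s(1-s)\mathrm{TV}(p,q)^2-2\epsilon.\tag{11}$$

This also holds trivially for $s=1$.

**Multipliers and exponents.** The quantity $\bar\Gamma_n(H)$ is the maximum of $\sum_k\pi_kt_k$ over $[0,1]^K$, subject to $2\sum_{k\in A}\pi_kt_k^2\le H(A)/n$ for all $A$. As before, duality gives $c_A\ge0$ and $\lambda_k=\sum_{A\ni k}c_A\ge0$ with

$$\bar\Gamma_n(H)=\frac1n\sum_Ac_AH(A)+\sum_k\pi_k\bar\kappa_k,\qquad\bar\kappa_k=\max_{0\le t\le1}(t-2\lambda_kt^2).$$

Set

$$\theta=\sqrt{\frac n{8H([K])}},\qquad c_A'=c_A+\theta\,\mathbf 1\{A=[K]\},\qquad s_k=\frac\theta{\theta+\lambda_k}.$$

**Exponential moments.** For a bracket $u$, put $\Delta_k(u)=1-\int_{p_k^*>0}u_k^{s_k}(p_k^*)^{1-s_k}$. Let $u$ range over a smallest family of brackets for $\mathcal P_A$, and define

$$W_A=\max_u\Big\{\sum_{i:y_i\in A}s_{y_i}\log\frac{u_{y_i}(x_i)}{p^*_{y_i}(x_i)}+\sum_{k\in A}m_k\Delta_k(u)\Big\}-\log N_{[]}(\epsilon;A).$$

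For fixed $u$, the exponential of the first sum has mean

$$\Big(1-\sum_{k\in A}\pi_k\Delta_k(u)\Big)^n\le\exp\Big(-\sum_{k\in A}m_k\Delta_k(u)\Big).$$

Hence $\mathbb Ee^{W_A}\le1$. By convexity, $\bar W=\sum_Ac_A'W_A/\sum_Ac_A'$ also satisfies $\mathbb Ee^{\bar W}\le1$. Therefore $\mathbb E\bar W\le0$, and $\bar W\le\xi$ with probability at least $1-\delta$.

**Bounding the average TV error.** Let $t_k=\mathrm{TV}(\hat p_k,p_k^*)$ and $\ell_k=\sum_{i:y_i=k}\log(\hat p_k/p_k^*)(x_i)$. Use a bracket above $\hat p$ in $W_A$ and apply (11):

$$\sum_{k\in A}\big[s_k\ell_k+2m_ks_k(1-s_k)t_k^2\big]\le W_A+\log N_{[]}(\epsilon;A)+2n\epsilon.$$

Multiply by $c_A'$ and sum over $A$. Since $\sum_{A\ni k}c_A'=\theta/s_k$, the likelihood terms add up to $\theta\sum_k\ell_k$. This is nonnegative because $\hat p$ is an MLE and $p^*\in\mathcal P$. So, on the event $\bar W\le\xi$,

$$2\sum_k\pi_k\theta(1-s_k)t_k^2\le\frac1n\sum_Ac_A'H(A).\tag{12}$$

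The identity $\theta(1-s_k)=\lambda_ks_k^2+\theta(1-s_k)^2$ gives

$$\begin{aligned}t_k-2\theta(1-s_k)t_k^2&=\big[s_kt_k-2\lambda_k(s_kt_k)^2\big]+\big[(1-s_k)t_k-2\theta(1-s_k)^2t_k^2\big]\\&\le\bar\kappa_k+\frac1{8\theta}.\end{aligned}$$

Average this over $\pi$ and add (12):

$$\mathcal R(\hat p)\le\bar\Gamma_n(H)+\frac{\theta H([K])}n+\frac1{8\theta}.$$

By the choice of $\theta$, this is (4). For the bound in expectation, use $\mathbb E\bar W\le0$ in place of $\bar W\le\xi$. ∎

### B.2 Proof of Theorem 3.6

**The space.** Let $b^*$ attain $\bar\Gamma_n(H)$. By regularity, the truncation at $1$ is eventually inactive on the feasible set. The objective is then strictly increasing in each coordinate, so every source lies in a set whose constraint is tight.

Write $b^*(A)=\sum_{k\in A}b_k^*$. If $A$ and $A'$ are tight, then

$$b^*(A\cup A')\ge H(A)+H(A')-H(A\cap A')\ge H(A\cup A'),$$

so their union is tight. Hence $\sum_kb_k^*=H([K])$.

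Fix $\zeta\in(0,1/2)$, and define $b_k$ and $M_k$ from this $b^*$ by (10). Set

$$\tau_k=(1-\zeta)\sqrt{\frac{b_k}{2m_k}},\qquad v=\sum_k\pi_k\tau_k^2,\qquad t_k=\tau_k+(1-\zeta)\sqrt v.$$

Uniformly in $k$, we have $t_k\to0$, $m_k\to\infty$ and $m_k\tau_k^2\to\infty$. Let $p_k^*=Q^{1/2}$ for all $k$, and let

$$\mathcal P=\{p^*\}\cup\prod_k\{P_j^{1/2,t_k}:j\le M_k\}.\tag{13}$$

Then $|\mathcal P_A|\le\prod_{k\in A}(M_k+1)\le e^{H(A)}$. Every member other than $p^*$ has error

$$\sum_k\pi_kt_k\ge(1-\zeta)^3\Big(\bar\Gamma_n(H)+\sqrt{\frac{H([K])}{2n}}\Big).$$

It remains to show that, with probability $1-o(1)$, some member has strictly larger likelihood than $p^*$.

**The best fit on one source.** Let

$$T_k=\max_{j\le M_k}\sum_{i:y_i=k}(2x_i[j]-1).$$

Condition on the labels. With probability $1-o(1)$, we have $|n_k-m_k|\le m_k^{2/3}$; assume this. The $M_k$ sums are then independent.

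Suppose one coordinate had mean $\frac12+(1-\zeta/2)\sqrt{b_k/(2m_k)}$ instead of $\frac12$. The mean of its sum would exceed $2m_k\tau_k$ by $(1+o(1))\zeta\sqrt{m_kb_k/2}$, and its variance would be at most $n_k$. The sum would therefore reach $2m_k\tau_k$ with probability $1-o(1)$.

The divergence of this tilted law from the true one is $(1+o(1))(1-\zeta/2)^2b_k$. By (2), under $p^*$ each sum eventually reaches $2m_k\tau_k$ with probability at least $e^{-(1-\zeta/2)b_k}$. Since $M_k\ge e^{b_k}/4$, independence gives

$$\mathbb P(T_k<2m_k\tau_k)=o(1)\quad\text{uniformly in }k.$$

Also $\mathbb E(-T_k)_+\le\sqrt{m_k}$, by comparison with the first sum. Thus the shortfall $D_k=(2m_k\tau_k-T_k)_+$ satisfies $\mathbb ED_k=o(m_k\tau_k)$, uniformly in $k$.

**Summing over sources.** The largest log-likelihood ratio against $p^*$ among the other members is

$$\Lambda=\sum_k\Big[T_k\,\mathrm{artanh}(2t_k)+\frac{n_k}2\log(1-4t_k^2)\Big]\ge\sum_km_k(4\tau_kt_k-2t_k^2)-\mathrm{Rem},$$

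where

$$\mathrm{Rem}=\sum_k\Big[D_k\,\mathrm{artanh}(2t_k)+\Big|\frac{n_k}2\log(1-4t_k^2)+2m_kt_k^2\Big|\Big].$$

The bound on $\mathbb ED_k$, together with $\mathbb E|n_k-m_k|\le\sqrt{m_k}$ and $t_k\to0$, gives $\mathbb E\,\mathrm{Rem}=o(\sum_km_kt_k^2)=o(nv)$. The main term equals

$$2\sum_km_k\big(\tau_k^2-(t_k-\tau_k)^2\big)=2nv\big(1-(1-\zeta)^2\big).$$

By Markov's inequality, $\Lambda>0$ with probability $1-o(1)$. Letting $\zeta\to0$ slowly completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

**The formulas.** For $H^{\rm single}$, feasibility means $b_k\le h_0+h_1$ for every $k$. This gives the second formula.

For $H^{\rm multi}$, feasibility means $\sum_k(b_k-h_1)_+\le h_0$. By monotonicity, we may restrict to $b_k=h_1+\beta_k$ with $\beta_k\ge0$ and $\sum_k\beta_k=h_0$.

Write $g(r)=V^{-1}(r/n)$ and $r_k=\max\{h_1/\pi_k,\vartheta\}$. Let $\sigma$ be a supergradient of $g$ at $\vartheta$. Every such $b$ satisfies

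$$g(b_k/\pi_k)-g(r_k)\le\sigma\,(b_k/\pi_k-r_k).$$

If $r_k=\vartheta$, this is the supergradient inequality. Otherwise $b_k/\pi_k\ge r_k>\vartheta$, and it follows from concavity. The $\pi$-weighted sum of the right sides is zero, which proves the first formula.

The stated upper bound follows from $V^{-1}(r)\le\sqrt{r/2}$, from $\sqrt{b_k}\le\sqrt{h_1}+\sqrt{\beta_k}$, and from $\sum_k\sqrt{\pi_k\beta_k}\le\sqrt{h_0}$.

**Minimax optimality.** Theorem 3.2 with $\epsilon\to0$ gives the upper bounds. For the lower bounds, run part 1 of Appendix A.2 with the optimal $b$ itself, which already satisfies $b_k\ge h_1\to\infty$. Lemma A.3 needs only $M_k\ge e^{b_k}/4$. It remains to realize the product space by a family. Let $\Phi=[\lfloor e^{h_1}\rfloor]$.

- For $\mathcal P^{\rm multi}$, take $\Psi=\prod_k[\lfloor e^{\beta_k}\rfloor]$. Index the law of source $k$ by $\phi_k$ and the $k$th component of $\psi$.
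- For $\mathcal P^{\rm single}$, take $\Psi=[\lfloor e^{h_0}\rfloor]$. Index the law of source $k$ by $(\phi_k,\psi_k)$.

In both cases the indices vary independently across sources. Each takes at least $e^{b_k}/4$ values, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### C.2 Proof of Corollary 4.2

Apply Theorem 3.6 with $H(A)=h_1|A|$, for which $b_k=h_1$. The space (13) is $\mathcal P^{\rm multi}$ for the family

$$\Phi=[\lceil e^{h_1}/4\rceil],\qquad\Psi=\{0,1\},\qquad p_{\phi,\psi}(\cdot|k)=P_\phi^{1/2,\,\psi t_k}.$$

This proves the first claim. The third follows from Theorem 3.2 with small $\epsilon$, since $\Gamma_n(H)\le\sqrt{K_{\rm eff}h_1/(2n)}$.

Single-source MLE chooses among at most $e^{h_1}$ densities for each source. Given $n_k\ge1$, apply Theorem 3.5 with one source and $\epsilon=0$. The expected TV error on source $k$ is at most

$$\sqrt{2h_1/n_k}\le2\sqrt{h_1/(n_k+1)}.$$

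The right side is also a valid bound when $n_k=0$ and $h_1\ge1/4$. Finally, $\mathbb E[1/(n_k+1)]\le1/m_k$ for a binomial count. Jensen's inequality and averaging over $\pi$ prove the second claim. ∎

### C.3 Proof of Theorem 4.3

We build $1/n$-covers with profile $h_0+h_1|A|$. The theorem then follows from Theorem 3.2 and the upper bound in Proposition 4.1. In each case we round parameters toward zero on a grid of mesh $\rho$, which preserves their bounds and sparsity.

**Gaussian.** By Pinsker's inequality, the TV distance is at most half the Euclidean distance between the means. So $\rho=1/(n\sqrt d)$ suffices. This gives $h_0=\tilde O(d-d_1)$ and $h_1=\tilde O(d_1)$.

**Networks.** We use two estimates from Appendix C.1 of Wang et al. (2025).

- On inputs in the unit cube, changing every parameter by at most $\rho$ changes each output by at most $L\max(B,1)^{L-1}(W+1)^L\rho$.
- The network is $(BW)^L$-Lipschitz in its input, in the supremum norm.

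Listing the positions and values of the nonzero parameters shows that there are at most $\big(L(W+1)^2(2B/\rho+1)\big)^S$ rounded networks. We also use that two densities whose logarithms differ everywhere by at most $u$ are within $1-e^{-u}\le u$ in TV.

**EBM.** Rounding changes the energy by at most $\Lambda_0\rho$, where $\log\Lambda_0=\tilde O(L)$. It therefore changes the log-density by at most $2\Lambda_0\rho$. Taking $\rho=1/(2n\Lambda_0)$ gives $h_0=\tilde O(LS)$ and $h_1=\tilde O(Ld_e)$.

**ARM.** The label embedding affects the model only through one scalar in $[0,1]$. Cover elements need not belong to the model, so we round this scalar directly. Rounding the shared parameters changes each other scalar input by at most $(1+d_e+Bd_e)\rho$.

All logits therefore change by at most $\Lambda_1\rho$, where $\log\Lambda_1=\tilde O(L)$. The log-probability of a sequence changes by at most $2D\Lambda_1\rho$. Taking $\rho=1/(2nD\Lambda_1)$ gives $h_0=\tilde O\big(L(S+D+(D+M)d_e)\big)$ and $h_1=\tilde O(L)$. ∎
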